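# Inflation as an Actuator: Spurious Motion Plans for Elastic Impacts in Convex Rooms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of the planners HyRRT and HySST apply to the δ-inflation of a hybrid system, whose flow and jump sets are thickened by δ. This paper asks which motions the inflation adds. We consider an unactuated point mass bouncing elastically in a convex room with an analytic, positively curved wall, where reflections use the normal at the nearest wall point. In the plane, every small inflation connects any two interior unit-speed states that are not on double normals, unless the room has constant width. We also determine which of these states are connected in that case. In three dimensions, it connects all such states outside a closed null set if and only if the room is not a body of revolution. It does so for generic rooms in every higher dimension. In planar rooms other than Gutkin's, open sets of such states are connected in hybrid time $O(1/\delta)$, and this order is sharp. Consequently, there are infeasible problems for which HySST, at every small inflation and with small enough radii, almost surely returns a plan.

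## I. Introduction

Convergence proofs for sampling-based planners, such as RRT [4] and SST [5], require a plan with positive clearance. Plans of impact systems have none, because their jump sets have empty interior. Wang and Sanfelice resolve this by giving the planner an inflated system, in which the flow and jump sets are thickened while the flow and jump maps are kept. This device underlies the completeness result for HyRRT [2] and the near-optimality result for HySST [1]. Plans of the original system remain plans after inflation [3, Proposition 6.7]. The planner, however, returns a plan of the inflated system, so the converse matters too.

Over a bounded horizon, reachable sets of well-posed hybrid systems depend semicontinuously on perturbations [6]. Without such a bound, arbitrarily small guard enlargements can change the reachable set. For timed automata, this effect was characterized in [7], [8]. For impact systems, we know of no description of what an inflation can reach.

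The closest results concern billiards. Randomizing the reflection angle yields ergodicity [9], but an inflation keeps the reflection law exact. Families of twist maps with no common invariant circle have drifting orbits [10], [11], which does not by itself give controllability. Perline [12] computed the infinitesimal effect of deforming a mirror. Glutsyuk [13] showed that reflections in *all* small deformations of a mirror, together with their *inverses*, approximate every Hamiltonian map. An inflation supplies only a one-parameter family of mirrors, and its solutions run only forward.

In this paper, we show that this one parameter usually suffices for exact controllability in an analytic, positively curved room. We identify all exceptional rooms in dimensions two and three, and treat generic rooms in higher dimensions. We also find the sharp order of the cost in planar rooms other than Gutkin's. The conclusions concern steering states, so they do not settle the question in [13] about approximating maps without inverses.

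Section II fixes notation, and Section III states the problem. Section IV identifies the input that the inflation creates. Section V contains the main results, and Section VI applies them to HySST.

## II. Notation and Preliminaries

### A. Notation

We write $\mathbb B$ for the closed unit ball and $\mathbb S$ for the unit sphere of $\mathbb R^d$, $d\ge2$. The round metric, with connection $\nabla$, identifies $T^*\mathbb S$ with the pairs $z=(n,\xi)$ such that $\xi\perp n$. The Hamiltonian vector field of a function $F$ on $T^*\mathbb S$ is $\vec F$. Analytic means real analytic.

### B. Preliminaries

A hybrid system $\mathcal H=(C,f,D,g)$ without inputs flows by $\dot x=f(x)$ in $C$ and jumps by $x^+=g(x)$ from $D$. Solutions are defined as in [1]. A solution that flows for time $t$ and jumps $j$ times has *hybrid time* $t+j$, the cost used in the examples of [1].

**Definition 1** (Inflation [1], [2]). The $\delta$-inflation of $\mathcal H$ is $\mathcal H_\delta=(C_\delta,f,D_\delta,g)$, where $C_\delta=C+\delta\mathbb B$ and $D_\delta=D+\delta\mathbb B$.

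**Definition 2** (Room). A *room* is a convex body $K\subset\mathbb R^d$ whose boundary is analytic and has positive principal curvatures.

Let $\gamma(n)\in\partial K$ be the point with outer normal $n\in\mathbb S$. The operator $R(n)=D\gamma(n)$ on $n^\perp$ is symmetric and positive definite. Its eigenvalues $r_1,\dots,r_{d-1}$ are the principal radii, and $r_*>0$ is their minimum over $\mathbb S$. The Codazzi equations say that $\langle(\nabla_XR)Y,Z\rangle$ is symmetric in $X,Y,Z$.

For $s>-r_*$, the parallel room $K_s$ has boundary $\{\gamma(n)+sn:n\in\mathbb S\}$. At $p=\gamma(n)+sn$, the normal at the nearest wall point is $\nu(p):=n$.

A *double normal* is a line perpendicular to $\partial K$ at both of its intersections with $\partial K$. A room has constant width exactly when all its normals are double normals.

## III. Problem Statement

Given a room $K$, let $\mathcal H$ have state $x=(p,v)$ and data

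$$
\begin{aligned}
C&=K\times2\mathbb B, & f(p,v)&=(v,0),\\
D&=\{(p,v)\in\partial K\times2\mathbb B:\langle v,\nu(p)\rangle\ge0\}, & g(p,v)&=\big(p,\ v-2\langle v,\nu(p)\rangle\nu(p)\big).
\end{aligned}
$$

This is the multicopter of [1] with zero input and acceleration, in the limit of elastic, frictionless collisions. Throughout, $0<\delta<r_*$, so the formula for $g$ is defined on $D_\delta$. Since $\mathcal H_\delta$ conserves speed, we take initial and final states in $\mathcal X:=\operatorname{int}K\times\mathbb S$.

**Problem 1.** Determine which states of $\mathcal X$ are connected by solutions of $\mathcal H_\delta$, and at what cost.

**Example 1** (Elliptic room). Let $K=\{p_1^2/4+p_2^2\le1\}$, so that $r_*=1/2$. The system $\mathcal H$ conserves the product of the angular momenta about the foci,
$$I(p,v)=\det(p,v)^2-3v_2^2 .$$
Let $x_0=((0,\frac12),(1,0))$, and let $X_f$ be the open ball of radius $\frac1{10}$ about $((0,0),(\frac35,\frac45))$. Then $I(x_0)=\frac14$, while $I<-1$ on $X_f$. No solution of $\mathcal H$ from $x_0$ reaches, or even approaches, $X_f$.

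## IV. The Jump Offset as an Input

### A. Overview

In $\mathcal H_\delta$, the mass may reflect on any $\partial K_s$ with $|s|<\delta$. Let $A_s$ be the set of oriented lines that meet $\operatorname{int}K_s$. Let $T_s:A_s\to A_s$ reflect a line at its exit from $K_s$. This diffeomorphism preserves the Liouville measure $\mu$ on lines, and $\mu(A_s)<\infty$. If $\iota$ denotes reversal of orientation, then $\iota T_s\iota=T_s^{-1}$.

A *step* is an application of some $T_s$ with $|s|<\delta$. Let $\mathcal R(\ell)$ be the set of lines reached from $\ell$ in zero or more steps. Then
$$\ell'\in\mathcal R(\ell)\iff\iota\ell\in\mathcal R(\iota\ell').\tag{1}$$
A set of lines is *forward invariant* if no step leaves it. Since steps are open maps, $\operatorname{int}\mathcal R(\ell)$ is forward invariant. We write $\ell(x)$ for the oriented line of a state $x$.

**Lemma 1.** Let $x_0,x_f\in\mathcal X$, and suppose $k$ steps lead from $T_0\ell(x_0)$ to $T_0^{-1}\ell(x_f)$. Then $\mathcal H_\delta$ has a solution from $x_0$ to $x_f$ with $k+2$ jumps and flow time at most $(k+3)\operatorname{diam}K_\delta$. It stays in $\operatorname{int}C_\delta$ and jumps from $\operatorname{int}D_\delta$.

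*Proof.* Follow the lines in order. The rooms $K_s$ are nested, so a line enters any one of them before it exits any other. Hence consecutive reflection points occur in the right order. The first and last reflections are on $\partial K$, and the end positions are in $\operatorname{int}K$, so these are ordered correctly too. All offsets satisfy $|s|<\delta$, which gives the last claim. ∎

### B. Exit and Entry Coordinates

Suppose a line with unit direction $v$ crosses $\partial K_s$ at $\gamma(n)+sn$. Assign to the crossing the point $(n,\xi)$, where $\xi=(R(n)+s)(v-\langle v,n\rangle n)$. The exit and the entry define diffeomorphisms $E_s^+$ and $E_s^-$ from $A_s$ onto
$$M_s=\{G_s<1\},\qquad G_s(n,\xi):=|(R(n)+s)^{-1}\xi|^2 .$$
Reflection preserves $(n,\xi)$, so $T_s=(E_s^-)^{-1}E_s^+$.

In the position coordinates $(n,s)$, the conjugate momenta are $\xi$ and $\eta=\langle v,n\rangle$. Free flight has Hamiltonian $(\eta^2+G_s)/2$. Thus $\dot s=\eta=\pm\sqrt{1-G_s}$ and $\dot z=\vec G_s/2$, which gives
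$$\partial_sE_s^\pm=\pm Y_s\circ E_s^\pm,\qquad Y_s:=\frac{\vec G_s}{2\sqrt{1-G_s}}.\tag{2}$$
In the coordinates $E_0^+$, it follows that
$$T_0^{-1}T_s=\mathrm{id}+2sY_0+O(s^2)\tag{3}$$
uniformly on compact sets. This is a special case of Perline's formula; see [12] and [13, Theorem 1.13].

The function $G_s$ is analytic in $s\in(-r_*,\infty)$. For large $s$,
$$G_s=\sum_{k\ge0}(-1)^k(k+1)s^{-k-2}Q_k,\qquad Q_k:=\langle R^k\xi,\xi\rangle.\tag{4}$$
Let $\mathfrak g$ be the Lie algebra generated by the fields $\vec Q_k$. Let $O\subset T^*\mathbb S$ be the open set where $\mathfrak g$ spans the tangent space. Equivalently, $O$ is where the differentials of the $Q_k$ and their iterated Poisson brackets span the cotangent space. This set does not depend on $\delta$.

## V. Reachability and Cost Analysis

### A. Invariant Sets and Accessibility

As in Lobry's theorem for conservative systems [14], we combine a rank condition with an invariant finite measure. The first lemma shows that an arbitrarily short interval of offsets already enforces invariance under all of $\mathfrak g$.

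**Lemma 2.** Let $U$ be a forward invariant Borel set, and let $\chi$ be the indicator of $E_0^+(U\cap A_0)$. Then $X\chi=0$ on $M_0$, in the sense of distributions, for every $X\in\mathfrak g$. In particular, $\chi$ is almost everywhere constant near each point of $O\cap M_0$.

*Proof.* We have $T_s(U\cap A_s)\subset U\cap A_s$, and the two sets have the same finite measure. Hence the functions $\chi^\pm(s,z):=\mathbf 1_U((E_s^\pm)^{-1}z)$ agree almost everywhere on $\{|s|<\delta,\ z\in M_s\}$.

By (2), $(\partial_s\pm Y_s)\chi^\pm=0$. Adding and subtracting these equations gives $\partial_s\chi^+=0$ and $\vec G_s\chi^+=0$.

Let $\zeta$ be a test function on $M_0$. The map $s\mapsto\chi^+(s,\cdot)$ is continuous in $L^1_{\rm loc}$. So, for small $s$, we have $\chi^+(s,\cdot)=\chi$ almost everywhere near $\operatorname{supp}\zeta$, and $\int\chi\,\vec G_s\zeta=0$ with respect to symplectic volume. This integral is analytic in $s>-r_*$, so it vanishes identically. By (4), $\vec Q_k\chi=0$ for every $k$. Such equations pass to Lie brackets. ∎

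The next lemma adapts Krener's accessibility argument [15]. Put $m=2d-2$, the dimension of the space of lines, and define the open sets
$$O_k:=\{\ell\in A_0:E_0^+T_0^i\ell\in O\text{ for }0\le i<k\}.$$

**Lemma 3.** Let $0\le j\le m$. If $\mathcal R(\ell)$ contains a nonempty $j$-dimensional submanifold $N$ of $O_{m-j}$, then it contains a nonempty open subset of $A_0$.

*Proof.* It suffices to pass from $j<m$ to $j+1$. Fix $\ell_0\in N$. Differentiating $E_s^-T_s=E_s^+$ and using (2) gives $DE_s^-\,\partial_sT_s=2Y_s\circ E_s^+$. So the map $(s,\ell')\mapsto T_s\ell'$, with $\ell'\in N$, is an immersion wherever $Y_s$ is not tangent to $E_s^+(N)$.

If such points occur arbitrarily near $(0,\ell_0)$, we obtain a $(j+1)$-dimensional submanifold near $T_0\ell_0\in O_{m-j-1}$, as required.

Otherwise, the manifold $\{(s,E_s^+\ell'):\ell'\in N\}$ is locally tangent to both $Y_s$ and $\partial_s+Y_s$, and hence to $\partial_s$. Its slices therefore coincide near $E_0^+\ell_0$. Thus $\vec G_s$ is tangent to $E_0^+(N)$ there for all small $s$. By analyticity in $s$ and (4), so is every $\vec Q_k$, and hence all of $\mathfrak g$. This contradicts $E_0^+\ell_0\in O$. ∎

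### B. Planar Rooms

On a double normal, every jump of $\mathcal H_\delta$ reverses the velocity. Since $g$ is an involution, solutions neither leave nor enter a double normal. The following theorem treats all other states. Put $\sigma(p,v):=\det(p-\gamma(v),v)$.

**Theorem 1.** Let $K$ be a planar room and $0<\delta<r_*$. Let $x_0,x_f\in\mathcal X$ be such that neither $\ell(x_0)$ nor $\ell(x_f)$ is a double normal.

1. If $K$ does not have constant width, then $\mathcal H_\delta$ has a solution from $x_0$ to $x_f$.
2. If $K$ has constant width and is not a disc, such a solution exists if and only if $\sigma(x_0)$ and $\sigma(x_f)$ have the same sign.
3. If $K$ is a disc, such a solution exists if and only if $x_0$ and $x_f$ have the same angular momentum about its center.

*Proof.* Write $n=(\cos\psi,\sin\psi)$, so that $R$ and $\xi=(R+s)\det(n,v)$ are scalars. Split $A_0$ into $A^+$, $A^-$ and $A^\perp$, according to whether $\xi>0$, $\xi<0$ or $\xi=0$ at the exit from $K$. On $A^\perp$ we have $T_0=\iota$.

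Assume first that $K$ is not a disc. The $k$-fold Poisson bracket of $Q_0=\xi^2$ with $Q_1=R\xi^2$ is $(\pm2\xi)^k\xi^2R^{(k)}(\psi)$. Since $R$ is analytic and nonconstant, at each $\psi$ some $R^{(k+1)}$ is nonzero. Hence $O\supset\{\xi\ne0\}$.

Let $\ell\in A_0$ not be a double normal. We claim that $\mathcal R(\ell)$ contains an arc in $A^+\cup A^-\subset O_1$. Replacing $\ell$ by $T_0\ell$ if necessary, assume $\ell\notin A^\perp$. By (3), $s\mapsto T_s\ell$ is a regular arc for small $s$. If it lies in $A^\perp$, its image under $T_0$ passes through $\iota T_0\ell$, which is not in $A^\perp$. This proves the claim.

By Lemma 3, $U=\operatorname{int}\mathcal R(\ell)$ meets $A_0$. By Lemma 2, up to a null set,
$$U\cap A_0\ \text{ equals }\ A^+,\ A^-\ \text{ or }\ A_0.\tag{5}$$

*Item 1.* If (5) gave $A^+$ or $A^-$, then $T_0$ would preserve that open set up to a null set. It would then preserve its closure, and hence the boundary $A^\perp$. Every normal would be a double normal, a contradiction. So $\mathcal R(\ell)$ contains almost every line of $A_0$.

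For any $\ell'\in A_0$ that is not a double normal, the same holds for $\iota\mathcal R(\iota\ell')$. The two sets meet, and (1) gives $\ell'\in\mathcal R(\ell)$. Lemma 1 completes the proof of this item.

*Item 2.* The line through $\gamma(v)$ with direction $v$ is now a double normal. It splits each $\partial K_s$ into the arcs where $\det(\nu,v)>0$ and $\det(\nu,v)<0$. Hence $\sigma(p,v)$ has the sign of $\det(\nu(p),v)$ on every $\partial K_s$.

Jumps preserve $\det(\nu(p),v)$ and flows preserve $\sigma$. Thus every solution of $\mathcal H_\delta$ preserves the sign of $\sigma$. Moreover, $A^\pm=\{\pm\sigma>0\}$ within $A_0$, and $\iota$ exchanges these halves. By (5), $\mathcal R(\ell)$ has full measure in the half containing $\ell$. The argument of item 1 now applies within each half.

*Item 3.* Every jump of $\mathcal H_\delta$ is a radial impulse, so the angular momentum $L$ is conserved. It is nonzero off the double normals. In a disc of radius $r$, the map $T_s$ rotates a line about the center by $\pm2\arccos(|L|/(r+s))$. This angle ranges over an interval as $s$ varies, so sufficiently many steps realize every rotation. Apply Lemma 1. ∎

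*Remark 1.* Forbidding penetration of the wall does not remove these plans. Apply the construction to $K_{-\delta/2}$ with inflation $\delta/2$. For end positions in $\operatorname{int}K_{-\delta/2}$, it gives solutions of $\mathcal H_\delta$ that never touch $\partial K$.

### C. Rooms of Higher Dimension

For $d\ge3$ we use the following condition.

**Assumption 1.** At least one of the following holds:

- (a) $d=3$ and $K$ is not a body of revolution;
- (b) $d\ge3$ and, at some point of $\mathbb S$, the principal radii are distinct and have linearly independent differentials.

In case (a), put $\Delta=(r_1-r_2)^2$. In case (b), let $\Delta$ be the Jacobian determinant of $n\mapsto(\operatorname{tr}R,\dots,\operatorname{tr}R^{d-1})$, which is nonzero exactly at the points described in (b). In either case, $\Delta$ is analytic, is not identically zero, and vanishes wherever two radii coincide.

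Where $\Delta\ne0$, choose a local orthonormal eigenframe $e_i$ of $R$ and put $u_i=\langle\xi,e_i\rangle$. The globally defined analytic function
$$P(n,\xi):=\Delta(n)\det(n,\xi,R\xi,\dots,R^{d-2}\xi)$$
is nonzero exactly when $\Delta$ and all the $u_i$ are nonzero.

*Remark 2.* Condition (b) is open and dense among rooms in the $C^3$ topology of the support function $h$. Openness is clear. For density, note that $R=\nabla^2h+h$ is linear in $h$. So $\Delta_{h+\epsilon q}(n)$ is a polynomial in $\epsilon$ with leading coefficient $\Delta_q(n)$. This coefficient is nonzero if $q$ is analytic with 3-jet $\sum_i(iy_i^2+y_i^3)$ in normal coordinates at $n$.

The next lemma shows that, in case (a), a loss of rank at a single nonprincipal direction would force a global symmetry.

**Lemma 4.** Under Assumption 1, $O\supset\{P\ne0\}$.

*Proof.* Fix $z=(n,\xi)$ with $P(z)\ne0$. Let $\mathcal A$ consist of the germs at $z$ that are analytic functions of finitely many of the $Q_k$ and their iterated brackets. It is closed under Poisson brackets.

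We have $Q_k=\sum_ir_i^ku_i^2$. The Jacobian of $(Q_0,\dots,Q_{m-1})$ with respect to the variables $(u_i^2,r_i)$ is a confluent Vandermonde determinant times $\prod u_i^2$, so it is nonzero. Hence $r_i,u_i\in\mathcal A$. In case (b), these functions are coordinates near $z$, and so $z\in O$.

Consider case (a). Let $\mathcal F$ be the smallest algebra of germs at $n$ that contains $r_1$, $r_2$ and $(r_1-r_2)^{-1}$ and is closed under differentiation along $e_1,e_2$. For a function $F$ of $n$ alone, $\{F,u_i\}=\pm e_iF$. Thus $\mathcal F\subset\mathcal A$. Let $\alpha=\langle\nabla e_1,e_2\rangle$ be the connection form and $\alpha_i=\alpha(e_i)$. By the Codazzi equations,
$$\alpha_1=\frac{e_2r_1}{r_1-r_2}\in\mathcal F,\qquad\alpha_2=\frac{e_1r_2}{r_1-r_2}\in\mathcal F.$$

Suppose $z\notin O$. Then some nonzero tangent vector $w$ at $z$ annihilates $\mathcal A$. In particular, $w$ is tangent to a level set of $Q_0=|\xi|^2$, on which $SO(3)$ acts transitively. So $w$ is the velocity of $z$ under a nontrivial one-parameter group of rotations. Let $\Omega$ be the generator of this group on $\mathbb S$.

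Since $\Omega$ is a Killing field, there is an analytic function $\beta$ near $n$ such that
$$[\Omega,e_1]=\beta e_2,\qquad[\Omega,e_2]=-\beta e_1,\qquad\mathcal L_\Omega\alpha=d\beta.$$
We have $(\Omega F)(n)=0$ for all $F\in\mathcal F$. Also $0=du_1(w)=\beta(n)u_2$, so $\beta(n)=0$. Furthermore,
$$
\begin{aligned}
e_1(\Omega F)&=\Omega(e_1F)-\beta e_2F, & e_1\beta&=\Omega\alpha_1-\beta\alpha_2,\\
e_2(\Omega F)&=\Omega(e_2F)+\beta e_1F, & e_2\beta&=\Omega\alpha_2+\beta\alpha_1 .
\end{aligned}
$$
So the ideal of analytic germs generated by $\beta$ and $\Omega\mathcal F$ is closed under differentiation, and all its elements vanish at $n$. They therefore vanish to infinite order, and hence identically.

It follows that $\mathcal L_\Omega R=0$ near $n$, and by analyticity on all of $\mathbb S$. For each rotation $\rho$ in the group, $\gamma\circ\rho-\rho\circ\gamma$ then has zero derivative, so $\rho K$ is a translate of $K$. With the centroid at the origin, $\rho K=K$. This contradicts (a). ∎

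The hypersurface $\{P=0\}$ could still act as a barrier. The next lemma rules this out. Let $\mathcal G$ be the connected analytic manifold of oriented great circles of $\mathbb S$. Let $\mathcal B\subset\mathcal G$ consist of the circles on all of whose tangent vectors $P$ vanishes.

**Lemma 5.** Under Assumption 1, $\mathcal G\setminus\mathcal B$ is connected and has full measure.

*Proof.* The set $\mathcal B$ is the zero set of an analytic function, namely the integral of $P^2$ over the unit tangent vectors of the circle. By the stratification of analytic sets, it suffices to show that $\mathcal B$ contains no smooth hypersurface of $\mathcal G$.

Suppose it does. The corresponding unit vectors form a hypersurface $\Sigma$ of the unit tangent bundle. It is tangent to the geodesic field, and $P=0$ on it.

The projection $\Sigma\to\mathbb S$ is a submersion somewhere. Otherwise, all vertical fields would be tangent to $\Sigma$. This is impossible, since these fields, the geodesic field and their brackets span every tangent space.

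We may therefore pass to an open part of $\Sigma$ where $\Delta\ne0$. Shrinking further, $\Sigma$ agrees with the hypersurface $\{u_i=0\}$ for some $i$. Differentiating $u_i$ along geodesics gives
$$\langle\nabla_\xi e_i,\xi\rangle=0\quad\text{for all }\xi\perp e_i,$$
over an open set $W\subset\mathbb S$. So $b_{jk}:=\langle\nabla_{e_j}e_i,e_k\rangle$, for $j,k\ne i$, is antisymmetric. By the Codazzi equations, $(r_i-r_k)b_{jk}$ is symmetric. Hence
$$(2r_i-r_j-r_k)\,b_{jk}=0.$$
Distinct $j,k$ occur only in case (b), where the first factor is nonzero on a dense subset of $W$. Thus all $b_{jk}$ vanish.

The differential of $e_i:W\to\mathbb R^d$ is $X\mapsto\nabla_Xe_i-\langle X,e_i\rangle n$, so its kernel is exactly $e_i^\perp$. After shrinking $W$, the image of $e_i$ is a regular arc $\omega(t)$. The fiber over $\omega(t)$ is open in the great sphere $\mathbb S\cap\omega(t)^\perp$. By analyticity,
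$$\omega(t)\text{ is an eigenvector of }R(n)\text{ for every unit }n\perp\omega(t).\tag{6}$$

Suppose $\omega,\omega',\omega''$ are independent at some $t_0$. Choose $n_0\perp\omega(t_0),\omega'(t_0)$ with $\langle n_0,\omega''(t_0)\rangle>0$, and fix a small $\epsilon>0$. For all $n$ with direction near that of $n_0-\epsilon\omega(t_0)$, the function $\langle n,\omega(t)\rangle$ changes sign twice near $t_0$. By (6), $R(n)$ has two eigenvectors that are neither parallel nor orthogonal, so it has a repeated eigenvalue. Then $\Delta=0$ on an open set, a contradiction.

Hence the arc lies in a two-dimensional subspace $\Pi$. Choose a unit vector $a\perp\Pi$ and move the origin to $\gamma(a)$. By (6) and the symmetry of $R$, the function $\langle\gamma(n),\omega(t)\rangle$ has zero derivative on $\mathbb S\cap\omega(t)^\perp$. It vanishes at $n=a$, and hence on that whole sphere.

For $n\in W$, the projections of $\gamma(n)$ and $n$ onto $\Pi$ are thus both orthogonal to $e_i(n)$, so they are parallel. If $\Omega$ generates the rotations of $\Pi$, this says that $\Omega h=\langle\gamma,\Omega\rangle=0$ on $W$, and therefore on $\mathbb S$. So $K$ is invariant under these rotations. This contradicts (a). It also contradicts (b), because $\Omega$ then annihilates every $\operatorname{tr}R^k$. ∎

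**Theorem 2.** Let $K$ be a room satisfying Assumption 1. There is a relatively closed null set $Z\subset\mathcal X$ such that, for every $\delta\in(0,r_*)$ and all $x_0,x_f\in\mathcal X\setminus Z$, the system $\mathcal H_\delta$ has a solution from $x_0$ to $x_f$. For $d=3$, this conclusion holds if and only if $K$ is not a body of revolution.

*Proof.* We first show that the function $\chi$ of Lemma 2 is almost everywhere constant. Let $M'=\{0<|\xi|<r_*\}\subset M_0$. The orbits of $\vec Q_0$ are the fibers of the circle bundle $M'\to\mathcal G\times(0,r_*)$, so $\chi$ descends to the base. By Lemmas 2 and 4, it is locally constant over $(\mathcal G\setminus\mathcal B)\times(0,r_*)$. By Lemma 5, it is constant on $M'$.

Each point of $M_0\cap\{P\ne0\}$ is joined to $M'$ by a radial segment $(n,t\xi)$ lying in $M_0\cap\{P\ne0\}$. This set has full measure in $M_0$, so $\chi$ is almost everywhere constant on $M_0$.

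By Lemma 4, the open set $O_m$ has full measure in $A_0$. For $\ell\in O_m$, Lemma 3 with $j=0$ shows that $\operatorname{int}\mathcal R(\ell)$ meets $A_0$. It therefore contains almost all of $A_0$. If also $\iota\ell'\in O_m$, then $\mathcal R(\ell)$ meets $\iota\mathcal R(\iota\ell')$, and (1) gives $\ell'\in\mathcal R(\ell)$. Now take
$$Z=\{x\in\mathcal X:T_0\ell(x)\notin O_m\ \text{ or }\ \iota T_0^{-1}\ell(x)\notin O_m\}$$
and apply Lemma 1.

If $K\subset\mathbb R^3$ is a body of revolution, then so is each $K_s$, with the same axis. Every solution of $\mathcal H_\delta$ conserves angular momentum about that axis, so the conclusion fails. ∎

### D. The Cost of Spurious Plans

The following quantitative form of Poincaré recurrence replaces backward steps by forward ones.

**Lemma 6.** Let $\Lambda\subset A_0$ be compact with $\mu(\Lambda)>0$. Suppose a composition $F$ of $L\ge1$ steps and inverse steps is defined on $\Lambda$. Then some line of $F(\Lambda)$ is reached from $\Lambda$ in at most $L\mu(A_\delta)/\mu(\Lambda)$ steps.

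*Proof.* Let $U_k\subset A_\delta$ be the set reached from $\Lambda$ in at most $k$ steps. These sets are $\sigma$-compact and increase with $k$. So, for some $k\le L\mu(A_\delta)/\mu(\Lambda)$,
$$\epsilon:=\mu(U_{k+1}\setminus U_k)<\mu(\Lambda)/L.$$
For $V=U_k\cap A_s$, invariance of $\mu$ gives
$$\mu(T_s^{-1}V\setminus V)=\mu(V\setminus T_sV)=\mu(T_sV\setminus V)\le\epsilon.$$
Each factor of $F$ thus moves a set of measure at most $\epsilon$ out of $U_k$. Since $\Lambda\subset U_k$ and $L\epsilon<\mu(\Lambda)$, the set $F(\Lambda)$ meets $U_k$. ∎

Call a planar room a *Gutkin room* if, for some $\theta\in(0,\pi/2]$, every chord that leaves the wall at angle $\theta$ also arrives at angle $\theta$. These special rooms, which include those of constant width, are classified in [16].

For nonempty relatively open sets $X_0,X_f\subset\mathcal X$, let $c_\delta(X_0,X_f)$ be the infimum of the hybrid time over solutions of $\mathcal H_\delta$ from $X_0$ to $X_f$.

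**Theorem 3.** Let $K$ be a planar room.

1. If $K$ is not a Gutkin room, then for every such pair $X_0,X_f$ there is $\kappa$ with $c_\delta(X_0,X_f)\le\kappa/\delta$ for all small $\delta$.
2. There are such a pair $X_0,X_f$ and a constant $\kappa'>0$ for which $\mathcal H$ has no solution from $X_0$ to $X_f$, and $c_\delta(X_0,X_f)\ge\kappa'/\delta$ for all $\delta\in(0,r_*)$.

*Proof of item 1.* Identify $A_0$ with $\mathbb S\times(-1,1)$ by the exit coordinates $(\psi,y)$, where $y=\xi/R$. The flow of $Y_0$ preserves $y$ and is transitive on each circle $\{y=\text{const}\ne0\}$. Let $\Gamma$ be the group generated by this flow and $T_0$. Their compositions are the coin billiard maps, and [17] notes that these preserve Gutkin's invariant circles.

Let $\overline W$ be the closure of the $\Gamma$-orbit of the open set $T_0\ell(X_0)$. It has the form $\mathbb S\times H$, with $H\subset(-1,1)$ nonempty and relatively closed.

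Suppose $H\ne(-1,1)$. Then the boundary of $\overline W$ is nonempty, its components are circles $\{y=\text{const}\}$, and $T_0$ permutes them. Since $T_0$ preserves area and each end of the annulus, it maps each of these circles to itself. So $K$ is a Gutkin room, a contradiction.

Hence some element of $\Gamma$ maps a closed disc $\Lambda\subset T_0\ell(X_0)$ into the open set $T_0^{-1}\ell(X_f)$. By (3) and the convergence of Euler's method, $(T_0^{-1}T_{\pm\delta/2})^{\lfloor t/\delta\rfloor}$ tends to the time-$(\pm t)$ flow of $Y_0$, uniformly on compact sets.

So, for small $\delta$, a composition of $O(1/\delta)$ steps and inverse steps maps $\Lambda$ into $T_0^{-1}\ell(X_f)$. The disc $\Lambda$ does not depend on $\delta$, and Lemmas 6 and 1 give the bound.

*Proof of item 2.* We use Lazutkin's theorem [18] in its Whitney smooth form [19]. It provides a $C^1$ embedding $\Phi:\mathbb S\times[0,1]\to A^+$ and a closed set $\Theta\subset[0,1]$ of measure $|\Theta|>0$. For each $\lambda\in\Theta$, the curve $\Phi(\mathbb S\times\{\lambda\})$ is noncontractible and $T_0$-invariant.

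Define $I(\Phi(\psi,\lambda))=|\Theta\cap[0,\lambda]|/|\Theta|$. Extend $I$ to the cylinder of all oriented lines by the constants $0$ and $1$ on the two sides. Both sides of each invariant curve are invariant, so $I\circ T_0=I$.

As a function of unit-speed states, $I$ is constant along flows and is Lipschitz in $p$, with some constant $L$. Also, $I(g(\bar p,v))=I(\bar p,v)$ for all $\bar p\in\partial K$ and all $v\in\mathbb S$.

At a jump of $\mathcal H_\delta$ from $(p,v)$, let $\bar p$ be the nearest wall point. Then $|p-\bar p|\le\delta$ and $\nu(p)=\nu(\bar p)$. Therefore
$$|I(g(p,v))-I(p,v)|\le2L\delta.\tag{7}$$
Take $X_0=\{I<1/3\}$ and $X_f=\{I>2/3\}$. The system $\mathcal H$ conserves $I$, and $\mathcal H_\delta$ needs at least $1/(6L\delta)$ jumps to pass from $X_0$ to $X_f$. ∎

## VI. Consequences for HySST

Run HySST [1, Algorithm 1] on $\mathcal H_\delta$, with initial set $\{x_0\}$, no unsafe set, and hybrid time as the cost. Use the constraint sets $X_c=C_\delta$ and $X_d=D_\delta$. States are sampled uniformly, and flow durations are uniform on $[0,T_m]$. Where both flowing and jumping are possible, each is chosen with a fixed positive probability. The selection radius is $\delta_{BN}>0$ and the witness radius is $\delta_s>0$.

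The proof below uses the covering-ball method of [4], [5]. It does not rely on the near-optimality theorem of [1].

**Corollary 1.** Let $X_f\subset\mathbb R^{2d}$ be open, and suppose Theorem 1 or Theorem 2 connects $x_0$ to a point of $X_f$. For every $\delta\in(0,r_*)$, there is $\epsilon>0$ such that HySST almost surely finds a plan to $X_f$ whenever $\delta_{BN}+\delta_s\le\epsilon$.

*Proof.* Split the solution given by Lemma 1 into single jumps and flows of duration in $(0,T_m)$. Let $x_0,\dots,x_N$ be the endpoints of the pieces. The solution stays in $\operatorname{int}C_\delta$ and jumps from $\operatorname{int}D_\delta$. By continuity, we can choose radii $\epsilon_N,\dots,\epsilon_0>0$, in this order, and then $q>0$, so that:

- $x_i+\epsilon_i\mathbb B\subset C_\delta$ for all $i$, and $x_N+\epsilon_N\mathbb B\subset X_f$;
- from any state of $x_i+\epsilon_i\mathbb B$, one propagation ends within $\epsilon_{i+1}/2$ of $x_{i+1}$ with probability at least $q$.

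Put $\epsilon=\min_i\epsilon_i/4$. Suppose a state within $\epsilon_i/2$ of $x_i$ has been generated. It has a witness within distance $\delta_s$. Witnesses are never removed, and each keeps an active representative within $\delta_s$. So, at all later iterations, some active vertex lies within $\epsilon_i/2+2\delta_s$ of $x_i$.

At each of these iterations, with probability bounded below, the sample is drawn from $C_\delta$ and falls within $\delta_{BN}$ of that vertex. The selected vertex is then within $\epsilon_i/2+2\delta_s+2\delta_{BN}\le\epsilon_i$ of $x_i$. Hence a state within $\epsilon_{i+1}/2$ of $x_{i+1}$ is almost surely generated. By induction, the tree eventually has an active vertex in $X_f$. ∎

**Example 2** (Elliptic room, revisited). The ellipse of Example 1 does not have constant width, and its only double normals are its axes. By Theorem 1 and Corollary 1, for every $\delta\in(0,1/2)$, HySST with small enough radii almost surely returns a plan for that infeasible problem.

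By the argument for (7), each jump changes the function $I$ of Example 1 by at most $10\delta$. Every such plan therefore has at least $1/(8\delta)$ jumps. A cost bound below $1/(8\delta)$ rejects all of them.

## VII. Conclusion

For elastic impacts in analytic, positively curved rooms, inflation turns the timing of jumps into an input. Outside a null set of states, this input gives full controllability at fixed speed in two and three dimensions, except in planar rooms of constant width and in bodies of revolution. Reducing the inflation makes spurious plans longer but does not remove them.

The results use the nearest-wall normal in the jump map, and other extensions of that map may behave differently. We have not treated dissipative impacts, classified the exceptional rooms for $d\ge4$, or determined the order of the cost in Gutkin rooms or for $d\ge3$.
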